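# A Note on the Compatibility of Margin-based Loss Functions with Least Squares Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient boosting procedure MART uses two loss functions at once. A margin-based loss determines the residuals and the fitted values, while the square loss determines the trees. Lin (2002) suggested that a loss may perform poorly because it is not compatible with the square loss. We ask which differentiable convex losses are compatible, in the sense that MART learns every distribution that stumps separate with a positive margin. The dividing line is quadratic growth. Losses with a uniformly continuous derivative, such as the logistic loss, are compatible. No loss growing at least like $|z|^q$ with $q>2$ is compatible, whatever the tree size and the shrinkage. In particular, MART with the exponential loss is not a boosting algorithm: the label can be a step function of one input variable on which MART never splits. On samples of size $n$ with a fixed margin, the worst-case number of stumps needed to reach a fixed training error below $1/2$ is, up to logarithmic factors, $n^{1-2/q}$ for the loss $(1-z)_+^q$ and $n$ for the exponential loss. For the logistic loss, and for AdaBoost, this number is bounded in $n$.

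**Key Words:** Gradient boosting, exponential loss, Fisher consistency, weak learnability, regression tree.

## 1 Introduction

Let $(\mathbf X,Y)$ be a random pair with distribution $P$ on $\mathbb R^d\times\{-1,1\}$. A classification function $F$ has error $R(F)=P\{YF(\mathbf X)\le0\}$, and is commonly trained by reducing the risk $EV(YF(\mathbf X))$ of a margin-based loss $V$. Lin (2002) showed that almost all such losses in use are Fisher consistent: the population minimizer of the risk has the sign of the Bayes rule.

Lin also compared several losses within the MART procedure of Friedman (2001). The exponential, logistic and square losses behaved alike, while the hinge and absolute deviation losses did worse. One explanation he offered was that the last two may not be "compatible with the square loss", which MART uses to grow its trees regardless of $V$. The other was the greediness of tree building. Both of the weak performers have a corner, and corners are known to obstruct gradient boosting (Grubb and Bagnell, 2011). This leaves open whether compatibility is a phenomenon in its own right. Can a smooth, convex, Fisher consistent loss fail only because its trees are fitted by least squares? If so, which losses fail?

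Much of the theory of boosting does not address this, since it selects the base function by the loss itself, or by the correlation of a $\pm1$ valued classifier with the gradient. In that setting Duffy and Helmbold (2000) asked which losses give boosting algorithms, and the exponential loss behaves very well. Its population version converges (Breiman, 2004), it is consistent (Bartlett and Traskin, 2007), and it shares with the logistic loss a linear rate under weak learnability (Telgarsky, 2012).

For least squares fitting, Biau and Cadre (2021) proved convergence under strong convexity and a Lipschitz condition on the gradient, and Sun, Zhang, and Zhou (2014) obtained rates for MART with the logistic loss. Delong et al. (2026) studied convergence on a fixed sample for general losses, with a lower bound on the progress of a tree that carries a factor $1/n$. Sigrist (2021) found empirically that trees weighted by the second derivative of the loss tend to do better. We know of no earlier result showing that the unweighted fit can prevent learning with the exponential loss, or identifying the growth of the loss as the cause.

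Section 2 describes the procedure. In section 3 we define compatibility and locate the threshold. In section 4 we determine what incompatibility costs on a finite sample. Section 5 contains a discussion, and section 6 the proofs.

## 2 MART with margin-based loss functions

Throughout, $V:\mathbb R\to[0,\infty)$ is convex, nonincreasing and differentiable, with $V'(0)<0$. We write $v=-V'$. Every such loss is Fisher consistent by Theorem 3.1 of Lin (2002). Examples are the logistic loss $\log(1+e^{-z})$, the powers $V_q(z)=(1-z)_+^q$ of the hinge loss with $1<q<\infty$, and the exponential loss $V_\infty(z)=e^{-z}$.

We state MART for a distribution $P$ under which both classes occur. The sample version is the case of an empirical distribution. Fix a number $J\ge2$ of terminal nodes and a shrinkage factor $r\in(0,1]$. Let $F_0$ be a constant with the smallest risk. The $m$-th iteration is as follows.

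1. Form the residual $\tilde Y=Yv(YF_{m-1}(\mathbf X))$, and let $S(A)=E[\tilde Y1_A(\mathbf X)]$.

2. Grow a least squares tree. Dividing a node into parts $A,A'$ by a threshold on one variable reduces the squared error by the *gain*
$$\frac{S(A)^2}{P(A)}+\frac{S(A')^2}{P(A')}-\frac{S(A\cup A')^2}{P(A\cup A')}.\tag{1}$$
Make $J-1$ splits (fewer if none is possible), each with the largest gain among all splits of the current terminal nodes. Ties are broken arbitrarily.

3. For each terminal node $A$, let $\gamma_A$ minimize $G_A(\gamma)=E[V(Y(F_{m-1}(\mathbf X)+\gamma))1_A(\mathbf X)]$.

4. Set $F_m=F_{m-1}+r\sum_A\gamma_A1_A$.

A minimizer in step 3 need not exist when $V$ is strictly decreasing. We therefore allow the search to be restricted to $|\gamma|\le\Gamma_m$, for any $\Gamma_m\ge1+\sup|F_{m-1}|$. For $V_q$ with $q<\infty$, a restricted minimizer is also an unrestricted one. For the exponential loss we also allow the customary Newton step
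$$\gamma_A=S(A)/G_A(0)\in[-1,1].\tag{2}$$

A *stump* is a $\pm1$ valued function determined by a threshold on one variable, or a constant $\pm1$. We say that $P$ has *margin* $\theta>0$ if $Yf(\mathbf X)\ge\theta$ a.s. for some convex combination $f$ of stumps. This is the usual weak learning condition. Under it the Bayes risk is zero, and AdaBoost reaches error $\epsilon$ with $O(\theta^{-2}\log(1/\epsilon))$ stumps (Schapire, Freund, Bartlett, and Lee, 1998).

## 3 Compatibility with the square loss

Call $V$ *compatible* if, for all $J$ and $r$, MART satisfies $R(F_m)\to0$ on every distribution with a positive margin. A sufficient condition follows from a mild extension of the standard descent argument (see, e.g., Lemma 3.2 of Biau and Cadre, 2021).

**Theorem 3.1** *If $V'$ is uniformly continuous, then $V$ is compatible. Moreover, on a distribution with margin $\theta$, the number of indices $m$ with $R(F_m)>\epsilon$ is bounded in terms of $V,r,\theta,\epsilon$ alone.*

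Such a loss grows at most quadratically. Our main result is that every higher power fails.

**Theorem 3.2** *Suppose $\liminf_{z\to-\infty}V(z)/|z|^q>0$ for some $q>2$. For every $J\ge2$, $r\in(0,1]$ and $\epsilon\in(0,1/2)$, there is a distribution on $\mathbb R^{J+3}\times\{-1,1\}$ with the following properties.*

*(a) One input variable takes finitely many integer values, and $Y=1$ exactly when it is odd. In particular, the margin is positive.*

*(b) MART never splits on this variable, and*
$$P\{F_m(\mathbf X)>0\mid Y=-1\}\ge1-\epsilon\qquad\text{for all }m\ge0.$$

*When $J=2$, we can also arrange that $R(F_m)\ge1/2-\epsilon$ for all $m$.*

**Corollary 3.1** *For $q>1$, the loss $(1-z)_+^q$ is compatible if and only if $q\le2$. The logistic loss is compatible, and the exponential loss is not.*

The reason for the exponent 2 can be seen from (1). A node of mass $w$ whose points have margin $-u$ offers a gain of about $wv(-u)^2$, but holds only $wV(-u)$ of the risk. The ratio is of order $u^{q-2}$ for $V_q$. When $q>2$, a small, badly misclassified node can therefore win the split although correcting it achieves almost nothing. In the proof, four irrelevant variables are arranged so that such a node always exists.

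**Remark 3.1** *The exponential and logistic losses have the same target function up to a factor of two. Thus compatibility is not a property of the target function. The exponential loss is Fisher consistent, yet MART with this loss, applied to the population itself, does not approach the Bayes rule. Tuning the number of iterations does not help.*

**Remark 3.2** *For $J=2$, step 2 returns the exact least squares stump, so greedy tree building plays no part. The failure is due to the absence of weights. Suppose that for the exponential loss we keep (2), but fit the tree to $Y$ with weights $e^{-YF_{m-1}}$, as in Gentle AdaBoost (Friedman, Hastie, and Tibshirani, 2000). The Cauchy–Schwarz inequality then shows that $\sum_AS(A)^2/G_A(0)$ is at least $\theta^2$ times the risk. By (4) below, every iteration multiplies the risk by at most $1-r\theta^2/4$.*

## 4 Some results on the number of trees

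On a finite sample no node has mass below $1/n$, and the failure becomes a delay. For a sample with margin $\theta$, consider the first $m$ at which the training error is at most $\epsilon$. Let $M(n,\theta,\epsilon)$ be its largest value over samples of size $n$. For the losses in Theorem 3.1, $M$ is bounded in $n$. In this section the exponential loss is used with the Newton step, and $1/\infty=0$.

**Theorem 4.1** *Let $V=V_q$ with $2<q\le\infty$, and let $r\in(0,1]$.*

*(a) For every $J$, we have $M(n,\theta,\epsilon)\le C_q\,n^{1-2/q}/(r\theta^2\epsilon^2)$.*

*(b) Let $J=2$. For every $\epsilon<1/2$ there is $\theta>0$ such that, for all large $n$,*
$$M(n,\theta,\epsilon)\ge n^{1-2/q}/(\log n)^5.$$
*The samples in (b) have six input variables.*

Thus with the exponential loss MART can need nearly as many stumps as there are observations to reach a training error of 49%. On the same samples AdaBoost needs a bounded number.

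A polynomial delay occurs for trees of every size. An unbounded delay also occurs under random sampling from a fixed distribution.

**Proposition 4.1** *Let $V$ be the exponential loss, and fix any $J$ and $r$.*

*(a) There are $\theta,\epsilon>0$ such that $M(n,\theta,\epsilon)\ge n^{0.43}$ for infinitely many $n$.*

*(b) Let $\hat F_m$ be computed from $n$ independent observations from the distribution constructed for Theorem 3.2. For every $m_0$, with probability tending to one, each of $\hat F_0,\dots,\hat F_{m_0}$ misclassifies at least a fraction $1-\epsilon$ of the negative class of the population.*

## 5 Summary and discussion

Incompatibility with the square loss is a real obstruction, distinct from both nonsmoothness and greediness. On the scale of powers it begins exactly beyond quadratic growth, and for stumps its worst-case cost is $n^{1-2/q}$ up to logarithms. These are worst-case statements, so they do not conflict with the good performance of the exponential loss in Lin's simulations, where the inputs were uniform. Our examples rely on rare values shared by several inputs.

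Two points remain undecided. Theorems 3.1 and 3.2 do not cover borderline losses, such as those growing like $z^2\log|z|$. For $J>2$ we have not found the exact exponent of $n$; for the exponential loss it lies between $0.43$ and $1$.

## 6 Proofs

We begin with two general facts. Suppose $P$ has margin $\theta$ and $R(F_{m-1})>\epsilon$. Then $E[\tilde Yf]\ge\theta E|\tilde Y|\ge\theta v(0)\epsilon$, so some stump $\phi$ has $E[\tilde Y\phi]\ge\theta v(0)\epsilon$. The first split is optimal and later gains are nonnegative. Hence, by the Cauchy–Schwarz inequality, the terminal nodes of the $m$-th tree satisfy
$$\sum_AS(A)^2/P(A)\ge(\theta v(0)\epsilon)^2.\tag{3}$$

Next, convexity gives $G_A(0)-G_A(r\gamma_A)\ge r[G_A(0)-G_A(\gamma_A)]$. For the Newton step, the inequality $e^{-x}\le1-x+3x^2/4$ on $[-1,1]$ gives
$$G_A(0)-G_A(\gamma_A)\ge\frac{S(A)^2}{4G_A(0)}=\frac{G_A(0)\gamma_A^2}{4}.\tag{4}$$
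In all cases, therefore, the risk never increases, and it is at most $V(0)$.

**Proof of Theorem 3.1:** Let $c=\theta v(0)\epsilon$. By uniform continuity there is $\Lambda\ge v(0)$ with $|v(z)-v(z')|\le c/2+\Lambda|z-z'|$ for all $z,z'$. Put $t_A=|S(A)|/P(A)$. The step of length $(t_A-c/2)_+/\Lambda$ in the direction of $S(A)$ is no longer than $1+\sup|F_{m-1}|$. It lowers $G_A$ by at least $P(A)(t_A-c/2)_+^2/(2\Lambda)$.

If $R(F_{m-1})>\epsilon$, then (3) and the triangle inequality give $\sum_AP(A)(t_A-c/2)_+^2\ge c^2/4$. The risk then falls by at least $rc^2/(8\Lambda)$. This can happen at most $8\Lambda V(0)/(rc^2)$ times. ∎

**The chain.** The lower bounds share one construction. A *site* is a pair $s=(k,j)$ with level $k=0,1,\dots$ and $j\in\{1,2\}$. Its label is $y_k=(-1)^{k+1}$. We keep the sites with $k\le L$, where $L\le\infty$. Define *blocks* and *tails* by
$$B_{k,j}=\{(k,j),(k+1,1),(k+1,2)\},\qquad T_{k,j}=B_{k,j}\cup B_{k+2,j}\cup B_{k+4,j}\cup\cdots,$$
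omitting sites beyond level $L$.

For fixed $j$ and a fixed parity of $k$, the blocks are disjoint. To each of these four families we assign an input variable, equal to $k+1$ on $B_{k,j}$ and to $0$ off the blocks of the family. This places site $s$ at a point $\xi_s\in\mathbb R^4$. A split on one of these variables separates a tail from the other sites and the origin.

Suppose that $F=b+\sum\beta_{k,j}1_{B_{k,j}}$ on the sites. Let $z_s=y_kF(s)$ be the margin of $s$, and $\bar z_k$ the average of the two margins at level $k$. With $\beta_k=\beta_{k,1}+\beta_{k,2}$ and $\beta_{-1}=0$, we have $\bar z_k=y_k(b+\beta_k/2+\beta_{k-1})$. Telescoping gives
$$\sum_{k\le L}2^{-k}\bar z_k=-c_Lb+2^{-L-1}y_L\beta_L,\qquad c_L=\sum_{k\le L}(-1/2)^k\in[1/2,1].\tag{5}$$
The last term is absent if $L=\infty$ and the coefficients are bounded.

The weights in (5) play the role of the dual weightings in Telgarsky (2012). Coefficients that must double along a triangular system also appear in the slow examples for AdaBoost of Mukherjee, Rudin, and Schapire (2013). Here the chain serves only to divert the trees from a problem with a fixed margin.

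Under the hypothesis of Theorem 3.2, fix $\lambda$ with $2<\lambda<2^{q-1}$, which is possible because $q>2$. Fix $z_*>0$ with $v(z_*)>0$, and let $c_1=(1-2/\lambda)/4$. For bounded margins $z_s$ and a set $D$ of sites, put
$$w(D)=\sum_{s\in D}\lambda^{-2k},\qquad f(D)=\sum_{s\in D}y_k\lambda^{-2k}v(z_s),\qquad H=\max_s\lambda^{-k}v(z_s).$$

**Lemma 6.1** *(a) For every $D$, we have $|f(D)|\le4H\min\{1,w(D)^{1/2}\}$.*

*(b) Some nonempty tail $T$ has $|f(T)|\ge c_1Hw(T)^{1/2}$.*

*(c) There is $h>0$, depending only on $V,q,\lambda,z_*$, such that $\sum_{k\le L}2^{-k}\bar z_k\le z_*/2$ implies $H\ge h$.*

Proof: If $k$ is the lowest level in $D$, then $|f(D)|\le2H\sum_{i\ge k}\lambda^{-i}\le4H\lambda^{-k}$. This gives (a).

If $(k,j)$ attains $H$, then
$$|f(T_{k,j})-f(T_{k+2,j})|=|f(B_{k,j})|\ge H\lambda^{-k}(1-2/\lambda).$$
Both tails have $w\le3\lambda^{-2k}$, and (b) follows.

For $z<0$, convexity gives $v(z)\ge(V(z)-V(0))/|z|$. Also $v\ge v(z_*)$ on $(-\infty,z_*]$. Hence $(z_*-z)_+\le Cv(z)^{1/(q-1)}$ for all $z$, and
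$$\sum_{k\le L}2^{-k}\bar z_k\ge z_*-CH^{1/(q-1)}\sum_{k\ge0}\big(\lambda^{1/(q-1)}/2\big)^k.$$
The series converges, which gives (c). ∎

**Proof of Theorem 3.2:** Take $L=\infty$. Multiplying $P$ by a constant does not affect MART, so we do not normalize it.

*The distribution.* The inputs are $(x_0,\xi,\chi)\in\mathbb Z\times\mathbb R^4\times\{0,1\}^{J-2}$, and $Y=1$ exactly when $x_0$ is odd. There are three kinds of atoms.

- The *bulk* has $\xi=0$, $\chi=0$ and $-N<x_0\le N$. Each odd value has mass $\pi/N$, and each even value has mass $(1-\pi)/N$.
- Each site $s=(k,j)$ has a *core* of mass $\delta\tau^{J-2}\lambda^{-2k}$. It has $\xi=\xi_s$, $\chi=0$, and $x_0\in\{1,2\}$ chosen to give the label $y_k$.
- For $1\le i\le J-2$, each site has two *decoys of layer $i$*, one at $x_0=1$ and one at $x_0=3$. Both have $\xi=\xi_s$ and $\chi$ equal to the $i$-th unit vector. Each has mass $\delta\tau^{i-1}(1-\tau)\lambda^{-2k}/2$.

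The decoys will use up all splits after the first. The core of a site and its layers $i,\dots,J-2$ have total mass $\delta\tau^{i-1}\lambda^{-2k}$. The mass off the bulk is at most $3\delta$. Since $Y$ is a sum of $2N-1$ stumps in $x_0$, the distribution has margin $1/(2N-1)$.

*The constants.* Choose $\tau>0$ and then $\eta>0$ with
$$\tau\le c_1^2/2000,\qquad \eta\le c_1\tau^{J-2}h/40.$$

Let $g(b)=\pi V(b)+(1-\pi)V(-b)$, with $1/2<\pi<1$. Its minimizers are positive and solve $\pi v(b)=(1-\pi)v(-b)$. Different values of $\pi$ have disjoint intervals of minimizers, so the minimizer $b_0$ is unique for all but countably many $\pi$. The equation gives $v(b_0)>0$. It also gives $v(b_0)\to0$ as $\pi\to1$, because $b_0$ stays bounded as long as $v(b_0)$ stays away from zero. Choose $\pi$ with a unique minimizer, requiring $v(b_0)<\eta$ if $J>2$, and $\pi<(1+\epsilon)/2$ if $J=2$.

Next choose $\zeta\in(0,r/2]$ such that $v(b_0+2\zeta/r)>0$ and
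$$|b-b_0|\le\zeta\quad\Longrightarrow\quad b>0,\quad|g'(b)|\le\eta,\quad\text{and, if }J>2,\ \ v(b)\le\eta.$$
Choose $\delta>0$ such that
$$8\sqrt\delta\le c_1/8,\qquad3\delta\le\epsilon(1-\pi),\qquad g(b_0)+3\delta V(-b_0)<g(b_0\pm\zeta).\tag{6}$$
Finally, choose $N\ge4$ with $(v(-b_0-\zeta)+\eta)/\sqrt N\le\eta\sqrt\delta$.

*The induction hypothesis.* We show that every iterate $F$ has the following properties: it equals a constant $b$ on the bulk, it equals $b+\sum\beta_{k,j}1_{B_{k,j}}$ on the cores with bounded coefficients, and it is at least $b$ on the decoys. This is true of $F_0$.

The risk of an iterate is at most that of the constant $b_0$. Thus (6) gives $|b-b_0|\le\zeta$ for any iterate that is constant on the bulk. In particular $b>0$, so the whole negative part of the bulk is misclassified. By the choice of $\pi$ and $\delta$, the stated error bounds follow from the induction hypothesis.

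Assume the hypothesis for the current iterate. By (5) and Lemma 6.1(c), $H\ge h$. Put
$$U=\sqrt\delta\,\tau^{J-2}H,\qquad a=c_1U/8.$$

*Bounds for a node.* The gain (1) is unchanged when a constant is subtracted from the residuals. We subtract their mean $t=-g'(b)$ over the bulk, and write
$$\psi(A)=\frac{S(A)-tP(A)}{P(A)^{1/2}}.$$
The gain is then $\psi(A)^2+\psi(A')^2-\psi(A\cup A')^2$. Let $S_c(A)$ be the contribution of the cores to $S(A)$. It equals $\delta\tau^{J-2}f(D)$, where $D$ is the set of sites whose cores lie in $A$.

A box $A$ meets the bulk in consecutive values of $x_0$, and the centered residuals of two adjacent values cancel. At most one atom of the bulk is left over, and it contributes at most $\eta\sqrt\delta$ to $|\psi(A)|$. The decoys, together with the centering off the bulk, contribute at most $2\eta\sqrt{3\delta}$. Therefore
$$\big|\psi(A)-S_c(A)/P(A)^{1/2}\big|\le5\eta\sqrt\delta\le a.\tag{7}$$
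With Lemma 6.1(a) and (6), this gives three bounds.

(i) If $A$ contains no core, then $|\psi(A)|\le a$.

(ii) If $P(A)\ge1/4$, then $|\psi(A)|\le8\sqrt\delta\,U+a\le2a$.

(iii) If every core in $A$ is accompanied in $A$ by a layer $i$ decoy of its own site, then $P(A)\ge\delta\tau^{i-1}w(D)/4$, and so $|\psi(A)|\le9U\tau^{(1-i)/2}$.

*The first split.* For a split of the root on $x_0$ or on a coordinate of $\chi$, each part satisfies (i) or (ii). Its gain is at most $8a^2$.

Identify a tail $T$ with all the atoms of its sites, so that $P(T)=\delta w(T)$. By Lemma 6.1(b) and (7), some tail has $|\psi|\ge7a$. By (ii), applied to the root, its gain is at least $45a^2$. Hence the first split separates some tail $T$ from $T^c$. Since $|\psi(T^c)|\le2a$, this tail has $\psi(T)^2\ge41a^2$, and so
$$|S_c(T)|/P(T)^{1/2}\ge5a.\tag{8}$$

*The later splits.* Let $A_i=T\cap\{\chi_1=\dots=\chi_{i-1}=0\}$. It contains the same cores as $T$, and has mass $\tau^{i-1}P(T)$. Suppose that after $i\le J-2$ splits the terminal nodes are $T^c$, $A_i$, and $T\cap\{\chi_l=1\}$ for $l<i$. By (7), (8) and (iii), splitting $A_i$ on $\chi_i$ has gain at least
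$$\psi(A_{i+1})^2-\psi(A_i)^2\ge16a^2\tau^{-i}-81U^2\tau^{1-i}\ge419U^2\tau^{1-i}.$$

Consider any other split. A split on $\xi$ keeps the atoms of a site together. A split on $x_0$ leaves each core with at least one of its two decoys of layer $i$. A split of $A_i$ on $\chi_l$ with $l>i$ leaves the cores with all of layer $i$. A split of $T^c$ on $\chi$ leaves the cores with the bulk. The remaining nodes contain no cores. Thus both parts satisfy one of (i)–(iii), and the gain is at most $162U^2\tau^{1-i}$. The next split is therefore that of $A_i$ on $\chi_i$.

*The update.* The terminal nodes are $T^c$, the set of cores in $T$, and nodes consisting only of decoys. No split uses $x_0$. The new iterate is a constant $b'\le b_0+\zeta$ on the bulk. On the cores it changes by $b'-b$ plus a multiple of $1_T$, so it keeps the required form. The decoys in $T^c$ move with the bulk.

In a node of decoys all labels are $+1$. Hence either $\gamma_A\ge1$, or $v(F+\gamma_A)=0$ at each of its atoms. In the first case the new value is at least $b_0-\zeta+r$. In the second it is at least $(1-r)(b_0-\zeta)+r(b_0+2\zeta/r)$. Both are at least $b_0+\zeta\ge b'$. This completes the induction. ∎

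**Proof of Theorem 4.1(a):** The empirical risk is at most 1. For $q<\infty$, this gives $(1-YF_{m-1})_+\le n^{1/q}$ at every observation. Thus $G_A''\le\Lambda P(A)$ on $|\gamma|\le n^{1/q}$, where $\Lambda=q(q-1)(2n^{1/q})^{q-2}$. The step $S(A)/(\Lambda P(A))$ lies in this range, and lowers $G_A$ by at least $S(A)^2/(2\Lambda P(A))$. For $q=\infty$, use (4) and $G_A(0)\le1\le nP(A)$.

In both cases (3) shows that an iteration starting with error above $\epsilon$ lowers the risk by at least $r\theta^2\epsilon^2/(C_qn^{1-2/q})$. ∎

**Proof of Theorem 4.1(b):** We use a finite chain whose last level can be corrected by only one split. The node cut off by this split also contains badly misclassified points of both classes, which keep its steps short.

Constants $c,C>0$ depend only on $q$ until $\delta$ is fixed. We take $\delta$ small, $N=\lceil\delta^{-2}\rceil$, and then $n$ large. Let
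$$\omega_k=2^{-qk}(k+1)^{2(q-1)}\quad(q<\infty),\qquad\omega_k=8^{-k}\exp\{-2^k/(k+1)^2\}\quad(q=\infty).$$
Define $\ell$ and $L$ by
$$2^{\ell-1}<n^{1/q}(\log n)^2\le2^\ell,\qquad2^L\le\sqrt n/\log n<2^{L+1}.$$
Since $q>2$, we have $L2^\ell=o(2^L)$. We need three properties of the weights.

(P1) $\sum_k2^k(\sum_{i\ge k}\omega_i)^{1/2}<\infty$, and $\sum_{i\ge\ell}\omega_i\le1/n$.

(P2) If $\omega_kV(z)\le C$, then $z\ge-C'2^k$.

(P3) There is $h>0$, depending only on $q$, such that if $\omega_kv(z_s)\le h2^{-k}$ at all sites of level $k\le L$, then $\sum_{k\le L}2^{-k}\bar z_k>3/4$.

The first two follow directly from the definitions. For the third, its hypothesis gives
$$z_s\ge1-h^{1/(q-1)}\frac{2^k}{(k+1)^2}\quad(q<\infty),\qquad z_s\ge\log\frac1h-k\log4-\frac{2^k}{(k+1)^2}\quad(q=\infty),$$
and it suffices to take $h$ small.

*The sample.* The inputs are $(x_0,\xi,\chi)$ with $\chi\in\{0,1\}$, and $Y=1$ exactly when $x_0$ is odd. We use the sites of levels $0,\dots,L$, but define $\xi$ and the tails using only the blocks with $k<L$.

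Put $\lceil\delta n\omega_k\rceil$ observations with label $y_k$ at each site of level $k$. Add a group $O$ of $(\log n)^{3/2}+O(N)$ observations with $\xi=0$ and label $y_L$. All these have $x_0\in\{1,2\}$. Choose the size of $O$ so that the number of remaining observations is divisible by $2N$. They form the bulk, with $\xi=0$ and equal numbers at each value $-N<x_0\le N$. Finally, let $\chi$ be the indicator of
$$Z=B_{\ell,1}\cup\{(L,1),(L,2)\}\cup O.$$

The sample has margin $\theta=1/(2N-1)$, and the mass off the bulk is at most $C\delta$. Let $p_k$ be the mass of the sites of level at least $k$. Then $p_k\le2\delta\sum_{i\ge k}\omega_i+2(L+1)/n$. By (P1),
$$\sum_{k\le L}2^k\sqrt{p_k}\le C\sqrt\delta,\qquad p_\ell=o(P(Z)),\qquad2^L\sqrt{P(Z)}\asymp(\log n)^{-1/4}.\tag{9}$$

Until $x_0$ is used, the iterate has the form
$$F=b+\sum_{k<L,\,j}\beta_{k,j}1_{B_{k,j}}+y_Lu1_Z.$$
Here $u$ starts at 0 and changes only when $Z$ is split off. Such an iterate has error at least $1/2-C\delta>\epsilon$. Its total risk is at most 1, and by convexity its risk on the bulk is at least the mass of the bulk. Hence its risk off the bulk is at most $C\delta$, and $(V(b)+V(-b))/2\le1+C\delta$. With (P2) we obtain
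$$|b|\le C\sqrt\delta\le1/4,\qquad z_s\ge-C2^k.\tag{10}$$

*While $u\le2^{L-1}$, the variable $x_0$ is not used.* Identity (5) holds with $\beta_L=2y_Lu$, so
$$\sum_{k\le L}2^{-k}\bar z_k\le3/4.\tag{11}$$
Write $f_s=P(s)v(z_s)$, define $f_O$ in the same way, and let $\sigma_k=f_{k,1}+f_{k,2}$. Let $U$ now denote the maximum of $|S(T)|/P(T)^{1/2}$ over the tails and $Z$. A block is a difference of two tails. Therefore, for $k<L$,
$$|f_{k,j}-\sigma_{k+1}|\le2U\sqrt{p_k},\qquad|2^k\sigma_k-2^L\sigma_L|\le4U\sum_{i=k}^{L-1}2^i\sqrt{p_i},\tag{12}$$
and also
$$|y_LS(Z)-\sigma_L-f_O|\le2U\sqrt{p_\ell}.\tag{13}$$

By (9) and (13), $\sigma_L+f_O\le2U\sqrt{P(Z)}$. Then (9) and (12) give $2^k\sigma_k\le CU\sqrt\delta$ for all $k$. On the other hand, (11) and (P3) give a site with $2^kf_s>h\delta$. Consequently
$$U\ge c\sqrt\delta,\qquad f_O+\sum_k\sigma_k\le CU\sqrt\delta.$$

The mean residual $t$ on the bulk is $O(\sqrt\delta)$ by (10), so the overall mean residual $\mu$ is $O(U)$. If $T$ is a tail or $Z$, the square root of its gain is
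$$\frac{|S(T)-\mu P(T)|}{\sqrt{P(T)(1-P(T))}}=\frac{|S(T)|}{\sqrt{P(T)}}+O(\sqrt\delta\,U).$$
For a split on $x_0$, center the residuals at $t$. Adjacent values in the bulk cancel as before, and a part containing observations off the bulk has mass at least $1/8$. The gain is thus at most $C(1/N+\delta U^2)\le C\delta U^2$.

Fix $\delta$ small. The chosen split then cuts off a tail or $Z$, and this set satisfies
$$|S(T)|\ge U\sqrt{P(T)}/2.\tag{14}$$

*A bound on every step.* Suppose $u\le2^{L-1}$ and $Z$ is chosen. Then $u$ changes by $\Delta u=y_Lr(\gamma_Z-\gamma_{Z^c})$. By (10) and (11), all margins satisfy $z_s\le CL2^k$ before the step. The sites $(\ell,1)$ and $(\ell+1,1)$ lie in $Z$ and have opposite labels, so one of their margins falls by $r|\gamma_Z|$. Since (10) also holds after the step,
$$|\Delta u|\le CL2^\ell\le2^{L-2}.\tag{15}$$

*The cost of a step when $u\ge0$.* Suppose in addition that $u\ge0$. The margin of $O$ is then at least $-1/4$, so $f_O\le CP(Z)=o(U\sqrt{P(Z)})$. From (9), (13) and (14) we get $\sigma_L\ge U\sqrt{P(Z)}/3$. For $k\in\{\ell,\ell+1\}$, (12) and (9) now give
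$$2^{k+1}f_{k,1}\ge2^L\big(\sigma_L-6U\sqrt{p_\ell}\big)\ge c(\log n)^{-1/4}.$$
At every observation $V''\ge n^{-1/q}v$. Indeed, $(1-z)_+\le n^{1/q}$ when $q<\infty$, and $V''=v$ when $q=\infty$. Both sites therefore satisfy
$$P(s)V''(z_s)\ge\kappa:=c\,n^{-2/q}(\log n)^{-9/4}.$$

It follows that the update lowers the risk on $Z$ by at least $\kappa(r\gamma_Z)^2/4$. For $q=\infty$ this is a consequence of (4). For $q<\infty$, one of the two margins decreases along the step, and $V''$ is nonincreasing. Thus $G_Z''\ge\kappa$ between $0$ and $\gamma_Z$. Since $G_Z'(\gamma_Z)=0$, we get $G_Z(0)-G_Z(\gamma_Z)\ge\kappa\gamma_Z^2/2$.

The same argument applies on $Z^c$, with the positive and negative halves of the bulk in place of the two sites. The whole iteration therefore lowers the risk by at least $\kappa(\Delta u)^2/8$. Summing over all iterations that start with $0\le u\le2^{L-1}$, before $x_0$ is used, we get
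$$\sum(\Delta u)^2\le8/\kappa.$$

*Conclusion.* Let $m^*$ be the first index with $u>2^{L-1}$. All iterates up to $m^*$ have error above $\epsilon$, so $m^*$ is finite by part (a). By (15), the final run of indices up to $m^*$ on which $u\ge0$ begins with $u\le2^{L-2}$. The Cauchy–Schwarz inequality on this run gives $2^{2L-4}\le8m^*/\kappa$. Hence
$$m^*\ge c\,n^{1-2/q}(\log n)^{-17/4},$$
which proves (b). ∎

**Proof of Proposition 4.1:** (a) Use the construction for Theorem 3.2 with $q=3$, $\lambda^2=5$, $z_*=1$, rational $\tau,\pi,\delta$, and a finite $L$. None of the constants depends on $L$. The assumption $L=\infty$ was used only to obtain the hypothesis of Lemma 6.1(c) from (5).

Newton steps have length at most 1, so $|\beta_L|\le2m$ after $m$ iterations. By (5), that hypothesis holds for $m\le2^{L-1}$. For these $m$ the error stays above a positive constant. All masses are integer multiples of $1/(K5^L)$ for a fixed integer $K$. After normalization we therefore have the empirical distribution of a sample of size $n\asymp5^L$. It remains to note that $\log2/\log5>0.43$.

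(b) The support is countable, so the empirical distribution converges to $P$ in total variation a.s. Also $\hat F_0$ converges, and $|\hat F_m|\le|\hat F_0|+m$. The losses and residuals in the first $m_0$ iterations are thus bounded by some constant $K$ for large $n$.

The function $(s,p)\mapsto s^2/p$, with $0/0=0$, is Lipschitz on $\{|s|\le Kp\}$. Hence all empirical gains and risks in these iterations differ from their values under $P$ by $o(1)$, uniformly. The comparisons of gains in the proof of Theorem 3.2 have slack bounded away from zero, since $H\ge h$, and the last inequality in (6) is strict. The Newton step on a node of decoys is still 1. The same induction therefore applies to $\hat F_0,\dots,\hat F_{m_0}$ for all large $n$. ∎

## References

[1] Bartlett, P. L., and Traskin, M. (2007), "AdaBoost is Consistent," *Journal of Machine Learning Research*, 8, 2347-2368.

[2] Biau, G., and Cadre, B. (2021), "Optimization by Gradient Boosting," in *Advances in Contemporary Statistics and Econometrics*, Springer. Numbering as in arXiv:1707.05023.

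[3] Breiman, L. (2004), "Population Theory for Boosting Ensembles," *Annals of Statistics*, 32, 1-11.

[4] Delong, Ł., Lindholm, M., Nazar, T., and Zakrisson, H. (2026), "Tree-based Transformed Gradient Boosting," arXiv:2612.19355.

[5] Duffy, N., and Helmbold, D. (2000), "Potential Boosters?" in *Advances in Neural Information Processing Systems*, 12, 258-264.

[6] Friedman, J. H. (2001), "Greedy Function Approximation: a Gradient Boosting Machine," *Annals of Statistics*, 29, 1189-1232.

[7] Friedman, J. H., Hastie, T., and Tibshirani, R. (2000), "Additive Logistic Regression: a Statistical View of Boosting," *Annals of Statistics*, 28, 337-407.

[8] Grubb, A., and Bagnell, J. A. (2011), "Generalized Boosting Algorithms for Convex Optimization," in *Proceedings of the 28th International Conference on Machine Learning*.

[9] Lin, Y. (2002), "A Note on Margin-based Loss Functions in Classification," Technical Report 1044, Department of Statistics, University of Wisconsin, Madison.

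[10] Mukherjee, I., Rudin, C., and Schapire, R. E. (2013), "The Rate of Convergence of AdaBoost," *Journal of Machine Learning Research*, 14, 2315-2347.

[11] Schapire, R. E., Freund, Y., Bartlett, P., and Lee, W. S. (1998), "Boosting the Margin: a New Explanation for the Effectiveness of Voting Methods," *Annals of Statistics*, 26, 1651-1686.

[12] Sigrist, F. (2021), "Gradient and Newton Boosting for Classification and Regression," *Expert Systems with Applications*, 167.

[13] Sun, P., Zhang, T., and Zhou, J. (2014), "A Convergence Rate Analysis for LogitBoost, MART and Their Variant," in *Proceedings of the 31st International Conference on Machine Learning*, 1251-1259.

[14] Telgarsky, M. (2012), "A Primal-Dual Convergence Analysis of Boosting," *Journal of Machine Learning Research*, 13, 561-606.
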